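\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\title{A Direct Proof of the Fundamental Lemma\\ for SISO Flat Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alsalti et al.\ characterized the trajectories of a discrete-time single-input single-output flat system by Hankel matrices of one noise-free experiment. In their setting, consecutive outputs serve as state coordinates, the nonlinearity lies in the span of finitely many known basis functions, and the recorded values of these functions are persistently exciting. We give a short, self-contained proof of their theorem, with the same data length and excitation order. The proof encodes the initial condition in fictitious past values of the basis functions and then solves one linear system of full row rank. It uses neither Willems' fundamental lemma nor a controllability argument. We also recover the data-based simulation and output-matching equations, and examine two of the hypotheses by examples.
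\end{abstract}

\section{Introduction}

Many data-based control methods replace a system model by a matrix of recorded trajectories. For controllable linear time-invariant (LTI) systems, this is justified by the \emph{fundamental lemma} of Willems et al.~\cite{Willems05}: if the input is persistently exciting of sufficiently high order, then the windows of one experiment span all trajectories of the same length. Simulation and tracking problems then become linear equations in the data~\cite{Markovsky08}. The lemma has several proofs. Among them are a left-kernel argument in state space~\cite{vanWaarde20}, a constructive argument for a single input~\cite{Markovsky23PE}, and a quantitative argument~\cite{Berberich22} that follows~\cite{Green86} in filtering the data by means of the Cayley--Hamilton theorem.

Alsalti, Berberich, Lopez, Allg\"ower and M\"uller obtained a counterpart for single-input single-output (SISO) flat systems of order $n$ whose nonlinearity has an exact finite basis expansion~\cite[Prop.~1]{Alsalti21}. They pass to the Brunovsky form, check that it remains controllable when the basis functions are regarded as inputs, and apply the fundamental lemma. A further step recovers the last $n$ outputs, which that application does not cover. The multivariable extension in~\cite[Thm.~2]{Alsalti23} takes the same route, and the kernel formulation in~\cite[Lemma~6]{Molodchyk24} is deduced from~\cite{Alsalti21}. Embeddings into LTI systems are used for other nonlinear classes in~\cite{Markovsky23}. All proofs of the result for flat systems that we know of rest on the LTI lemma.

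The contribution of this paper is a proof of~\cite[Prop.~1]{Alsalti21} that does not. Each output is a fixed linear function of the basis functions evaluated $n$ steps earlier. We may therefore replace the $n$ initial outputs of a trajectory by $n$ fictitious past values of the basis functions. The extended sequence has exactly the length for which persistency of excitation is assumed, so it is a linear combination of recorded windows by definition. The same combination reproduces all outputs at once.

The closest earlier argument is that of Berberich et al.~\cite[Thm.~III.2]{Berberich22}. For a nilpotent state matrix, their filter can be taken to be a shift by $n$ steps, which is the shift used below. They use the filter to establish the rank of an input-state data matrix, and the trajectory representation is then deduced from that rank. Here the coefficient vector is constructed directly. Windows that reach $n$ steps into the past also occur in finite-sample image representations of LTI systems~\cite[Ex.~2]{Ding26}, and it is classical that the recent inputs of a finite impulse response system determine its state.

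Section~II fixes the notation, and Section~III contains the complete proof. In Section~IV, we derive the simulation and output-matching equations of~\cite{Alsalti21}. Section~V shows by examples that the excitation order cannot be lowered in general, and that the assumption on the coordinates cannot be dropped.

\section{Preliminaries}

Given $\{z_k\}_{k=0}^{M-1}$ with $z_k\in\R^\sigma$, we write $z_{[i,j]}$ for the column vector that stacks $z_i,\dots,z_j$, and $z$ for $z_{[0,M-1]}$. The Hankel matrix of depth $L\le M$ has the windows of length $L$ as its columns,
\begin{equation*}
H_L(z)=\begin{bmatrix}z_{[0,L-1]}&z_{[1,L]}&\cdots&z_{[M-L,M-1]}\end{bmatrix}.
\end{equation*}

\begin{definition}\label{def:PE}
We call $z$ persistently exciting (PE) of order $L$ if $H_L(z)$ has full row rank, that is, if its columns span $\R^{\sigma L}$.
\end{definition}

We consider SISO systems
\begin{equation}\label{eq:sys}
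x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k),
\end{equation}
with $x_k\in\R^n$ and $u_k,y_k\in\R$. For $M>n$, a pair $\{u_k\}_{k=0}^{M-n-1}$, $\{y_k\}_{k=0}^{M-1}$ is a \emph{trajectory} if it consists of initial segments of the input and the output of a solution of~\eqref{eq:sys}. The input is shorter than the output because, in the systems below, it acts with a delay of $n$ steps.

\section{Data-Based Representation by a Time Shift}

In Section~III.A, we state the setting of~\cite{Alsalti21} and describe its trajectories by a scalar recursion. In Section~III.B, we obtain the data-based representation from this recursion.

\subsection{Flat Systems in Input-Output Form}

Let $h_0=h$ and $h_{i+1}(x)=h_i(f(x,0))$, and define
\begin{equation*}
T(x)=\begin{bmatrix}h_0(x)&\cdots&h_{n-1}(x)\end{bmatrix}^\top .
\end{equation*}
The flat systems of~\cite{Alsalti21} are smooth and have relative degree $n$. This means that $\partial h_i(f(x,u))/\partial u$ vanishes identically for $i<n-1$ and vanishes nowhere for $i=n-1$. For $i<n-1$, we may thus set $u=0$ without changing the value, so
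\begin{equation}\label{eq:delay}
h_i(f(x,u))=h_{i+1}(x),\qquad 0\le i<n-1 .
\end{equation}
The map $\xi=T(x)$ is the change of coordinates on $\R^n$ used in~\cite{Alsalti21}. The basis function hypothesis~\cite[Eq.~(10)]{Alsalti21} expands the synthetic input $h_{n-1}(f(T^{-1}(\xi),u))$ in known functions $\psi_1,\dots,\psi_r$ of $(u,\xi)\in\R\times\R^n$, with unknown coefficients that are not all zero. With $\Psi=[\psi_1\ \cdots\ \psi_r]^\top$, it reads
\begin{equation}\label{eq:basis}
h_{n-1}(f(x,u))=a^\top\Psi(u,T(x)),\qquad 0\ne a\in\R^r .
\end{equation}
We need only the following part of this setting.

\begin{assumption}\label{as:flat}
The identities~\eqref{eq:delay} and~\eqref{eq:basis} hold for all $(x,u)$, and $T(\R^n)=\R^n$.
\end{assumption}

Let $\hat\Psi_k(u,y)=\Psi(u_k,y_{[k,k+n-1]})$, and let $\hat\Psi(u,y)$ denote the stacked sequence of these vectors. The next lemma is the input-output version of the usual normal form~\cite{Monaco87}. We prove it directly.

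\begin{lemma}\label{lem:rec}
Under Assumption~\ref{as:flat}, a pair $\{u_k\}_{k=0}^{M-n-1}$, $\{y_k\}_{k=0}^{M-1}$ is a trajectory if and only if
\begin{equation}\label{eq:rec}
y_{k+n}=a^\top\hat\Psi_k(u,y),\qquad 0\le k<M-n .
\end{equation}
\end{lemma}

\begin{proof}
Along a solution, applying~\eqref{eq:delay} $i$ times gives $y_{k+i}=h_0(x_{k+i})=h_i(x_k)$ for $0\le i<n$. Hence $y_{[k,k+n-1]}=T(x_k)$ and $y_{k+n}=h_{n-1}(x_{k+1})$, so~\eqref{eq:basis} yields~\eqref{eq:rec}.

Conversely, let~\eqref{eq:rec} hold. Choose $x_0$ with $T(x_0)=y_{[0,n-1]}$ and apply the input $u$, continued arbitrarily. By the first part, the resulting output has the same first $n$ values as $y$ and obeys the same recursion. It therefore equals $y$ up to time $M-1$.
\end{proof}

\subsection{Direct Proof of the Representation}

We can now state and prove the main result of~\cite{Alsalti21}.

\begin{proposition}[{\cite[Prop.~1]{Alsalti21}}]\label{prop:main}
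Let Assumption~\ref{as:flat} hold and let $L>n$. Let $\{u_k\}_{k=0}^{N-n-1}$, $\{y_k\}_{k=0}^{N-1}$ be a trajectory of~\eqref{eq:sys} for which $\{\hat\Psi_k(u,y)\}_{k=0}^{N-n-1}$ is PE of order $L$. A pair $\{\bar u_k\}_{k=0}^{L-n-1}$, $\{\bar y_k\}_{k=0}^{L-1}$ is a trajectory of~\eqref{eq:sys} if and only if
\begin{equation}\label{eq:main}
\begin{bmatrix}H_{L-n}(\hat\Psi(u,y))\\ H_L(y)\end{bmatrix}\alpha
=\begin{bmatrix}\hat\Psi(\bar u,\bar y)\\ \bar y\end{bmatrix}
\end{equation}
has a solution $\alpha\in\R^{N-L+1}$.
\end{proposition}

\begin{proof}
Write $p_k=\hat\Psi_k(u,y)$ and $\bar p_k=\hat\Psi_k(\bar u,\bar y)$. By Lemma~\ref{lem:rec}, the data satisfy $a^\top p_k=y_{k+n}$ for $0\le k<N-n$. The block rows of~\eqref{eq:main} are
\begin{subequations}
\begin{align}
\sum_{j=0}^{N-L}\alpha_j\,p_{j+k}&=\bar p_k, & 0&\le k<L-n,\label{eq:rowp}\\
\sum_{j=0}^{N-L}\alpha_j\,y_{j+k+n}&=\bar y_{k+n}, & -n&\le k<L-n.\label{eq:rowy}
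\end{align}
\end{subequations}

\emph{If.} Multiplying~\eqref{eq:rowp} by $a^\top$ and comparing with~\eqref{eq:rowy} gives $a^\top\bar p_k=\bar y_{k+n}$ for $0\le k<L-n$. By Lemma~\ref{lem:rec}, $(\bar u,\bar y)$ is a trajectory.

\emph{Only if.} By Lemma~\ref{lem:rec}, $a^\top\bar p_k=\bar y_{k+n}$ for $0\le k<L-n$. We extend this identity to $-n\le k<0$ by defining
\begin{equation}\label{eq:past}
\bar p_k=\bar y_{k+n}\,\frac{a}{a^\top a},\qquad -n\le k<0 .
\end{equation}
The columns of $H_L(p)$ are $p_{[j-n,\,j+L-n-1]}$ for $n\le j\le N-L$, and they span $\R^{rL}$. Hence there are $\alpha_n,\dots,\alpha_{N-L}$ with
\begin{equation}\label{eq:span}
\sum_{j=n}^{N-L}\alpha_j\,p_{j+k}=\bar p_k,\qquad -n\le k<L-n .
\end{equation}
Set $\alpha_0=\dots=\alpha_{n-1}=0$. Then~\eqref{eq:span} for $k\ge0$ is~\eqref{eq:rowp}, and~\eqref{eq:span} multiplied by $a^\top$ is~\eqref{eq:rowy}.
\end{proof}

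The vectors in~\eqref{eq:past} need not be values of $\Psi$ or come from any actual past of the system. This causes no difficulty, since the recorded windows span all of $\R^{rL}$. The following remarks concern by-products and the scope of the proof, and are not needed for it.

\begin{remark}
Solving~\eqref{eq:span} with the pseudoinverse gives the explicit solution
\begin{equation*}
\alpha=\begin{bmatrix}0_n\\ H_L(p)^\dagger\,\bar p_{[-n,L-n-1]}\end{bmatrix}.
\end{equation*}
It satisfies
\begin{equation*}
\|\alpha\|_2^2\le
\frac{\|\bar y_{[0,n-1]}\|_2^2/\|a\|_2^2+\|\hat\Psi(\bar u,\bar y)\|_2^2}
{\lambda_{\min}\big(H_L(p)H_L(p)^\top\big)} .
\end{equation*}
Related quantitative estimates for LTI systems are given in~\cite{Berberich22}. The unknown vector $a$ enters this particular solution, but it does not enter the test~\eqref{eq:main}.
\end{remark}

\begin{remark}\label{rem:onto}
Surjectivity of $T$ was used only to choose $x_0$ in Lemma~\ref{lem:rec}. Without it, the same proof shows that~\eqref{eq:main} is solvable exactly when $(\bar u,\bar y)$ obeys~\eqref{eq:rec}. The trajectories are then the pairs for which~\eqref{eq:main} is solvable and $\bar y_{[0,n-1]}\in T(\R^n)$. Since~\eqref{eq:rec} can be started from any $n$ values, the conclusion of Proposition~\ref{prop:main} forces $T(\R^n)=\R^n$. This part of Assumption~\ref{as:flat} therefore costs no generality.
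\end{remark}

\begin{remark}
The proof also gives the local version mentioned in~\cite[Rem.~1]{Alsalti21}, because it evaluates~\eqref{eq:delay} and~\eqref{eq:basis} along two solutions only. Suppose that these identities hold on a neighborhood $D$ of an equilibrium $(x_e,u_e)$, and that $\bar y_{[0,n-1]}=T(\bar x_0)$. Suppose also that the recorded solution and the solution from $\bar x_0$ under a continuation of $\bar u$ stay in $D$. Then $\bar y$ is the output of the latter solution if and only if~\eqref{eq:main} is solvable.

For a smooth system of relative degree $n$, the map $T$ is automatically invertible near $x_e$. Indeed, fix $x_0=x_e$. The Jacobian of $u_{[0,n-1]}\mapsto T(x_n)=y_{[n,2n-1]}$ at the constant input $u_e$ is triangular with nonzero diagonal. By the chain rule, the square matrix $\partial T/\partial x$ at $x_e$ is a factor of this Jacobian, and so it is nonsingular.
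\end{remark}

\section{Consequences for Simulation and Control}

In this section, we recover the two equations that~\cite[Props.~2 and~3]{Alsalti21} derives from the representation, using the substitutions made there. We begin with simulation, in which the input and the first $n$ outputs are prescribed.

\begin{proposition}
Under the hypotheses of Proposition~\ref{prop:main}, let $\bar u\in\R^{L-n}$ and $\bar\xi\in\R^n$. Then
\begin{equation}\label{eq:sim}
\begin{bmatrix}H_{L-n}(\hat\Psi(u,y))\\ H_n(y_{[0,N-L+n-1]})\end{bmatrix}\alpha
=\begin{bmatrix}\hat\Psi(\bar u,H_L(y)\alpha)\\ \bar\xi\end{bmatrix}
\end{equation}
is solvable. For every solution, $H_L(y)\alpha$ is the response to $\bar u$ whose first $n$ values are $\bar\xi$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:rec}, this response exists and is unique. Equation~\eqref{eq:sim} states that $\bar y=H_L(y)\alpha$ begins with $\bar\xi$ and satisfies~\eqref{eq:main}. The two claims thus follow from the two directions of Proposition~\ref{prop:main}.
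\end{proof}

In output matching, the output is prescribed and the input is sought.

\begin{proposition}
Under the hypotheses of Proposition~\ref{prop:main}, suppose that $\psi_i(u,\xi)=u$ for some $i$, and let $\bar y\in\R^L$. Then $(\bar u,\bar y)$ is a trajectory if and only if $\bar u=H_{L-n}(u)\alpha$ for a solution $\alpha$ of
\begin{equation}\label{eq:om}
\begin{bmatrix}H_{L-n}(\hat\Psi(u,y))\\ H_L(y)\end{bmatrix}\alpha
=\begin{bmatrix}\hat\Psi(H_{L-n}(u)\alpha,\bar y)\\ \bar y\end{bmatrix}.
\end{equation}
\end{proposition}

\begin{proof}
The rows of~\eqref{eq:main} that belong to $\psi_i$ read $H_{L-n}(u)\alpha=\bar u$. Hence~\eqref{eq:main} is equivalent to this equation together with~\eqref{eq:om}, and Proposition~\ref{prop:main} applies.
\end{proof}

\section{Examples}

We close with two examples on the hypotheses of Proposition~\ref{prop:main}. Example~1 shows that PE of order $L-1$ does not suffice in general. Example~2 shows that surjectivity of $T$, which is implicit in the use of $T^{-1}$ on $\R^n$ in~\cite{Alsalti21}, does not follow from the relative degree.

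\begin{example}
Consider the chain of $n$ delays $y_{k+n}=u_k$, for which $T(x)=x$, $\Psi(u,\xi)=u$ and $a=1$. Let $L>n$ and $N\ge n+2L$. As data, take $y_k=1$ when $L-1$ divides $k$ and $y_k=0$ otherwise, with $u_k=y_{k+n}$. The first $L-1$ columns of $H_{L-1}(u)$ form a permutation matrix, so $u$ is PE of order $L-1$. However, the first and last rows of $H_L(y)$ coincide. Every $\bar y\in\R^L$ is an output of the system, but~\eqref{eq:main} has no solution if $\bar y_0\ne\bar y_{L-1}$.
\end{example}

\begin{example}
Consider $x_{k+1}=u_k$, $y_k=\tanh x_k$. This system has global relative degree $n=1$, and~\eqref{eq:basis} holds with $\Psi(u,\xi)=\tanh u$ and $a=1$. Here $T(\R)=(-1,1)$. The pair $\bar u=0$, $\bar y=[2\ 0\ \cdots\ 0]^\top$ obeys~\eqref{eq:rec}, so by Remark~\ref{rem:onto} equation~\eqref{eq:main} is solvable whenever $\hat\Psi(u,y)$ is PE of order $L$. The pair is not a trajectory, since $\bar y_0\notin(-1,1)$.
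\end{example}

\section{Conclusions}

We have given a direct proof of the data-based representation of~\cite{Alsalti21} for SISO flat systems with an exact finite basis expansion and noise-free, persistently exciting data. Once the initial outputs are written as past values of the basis functions, the representation follows from the definition of persistency of excitation. The LTI fundamental lemma, the controllability check and the separate treatment of the last $n$ outputs are all avoided, and the proof supplies an explicit coefficient vector.

\end{document}
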